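\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{pf}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The High-Power Pre-Log Region of a Simplified Optical Fiber Model with Generic Coefficients \\ and Local Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A memoryless $K$-user interference network that models cross-phase modulation in optical fiber is studied for fixed noise and a growing common power. Interference focusing is known to give every user the pre-log 1 if the channel coefficients are rational. For almost all positive real coefficients, the pre-log region is determined here for every $K$, assuming that each transmitter knows only the coefficients of its outgoing links. The largest sum pre-log is $K/2+K/(K-1)$ for $K\ge3$. The total gain over conventional modulation therefore tends to 1 instead of growing as $K/2$. The region is achieved by focusing interference on multiple points. The converse covers codes of any length and rests on the finite field Kakeya theorem. Global channel knowledge at the transmitters is shown to enlarge the region if and only if $K\ge5$.
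\end{abstract}

\section{Introduction}
\label{sec:intro}
Carriers that share an optical fiber disturb each other through cross-phase modulation (XPM): the power of one carrier rotates the phases of the others \cite{JLT2010}. Conventional signaling avoids the problem by modulating only the amplitude or only the phase, which gives each user the pre-log $1/2$. Ghozlan and Kramer \cite{GK10} showed for a memoryless model that this loss can be avoided. Their \textit{interference focusing} uses rings whose powers rotate the other carriers by multiples of $2\pi$. All $K$ users then obtain the pre-log 1, and a transmitter needs only its own outgoing channel coefficients. For $K>2$, however, the method needs rational coefficients. The real-valued case was posed as a problem in \cite{GK10} and again in \cite{GK17}.

We solve this problem for almost all coefficients, with the same local channel knowledge, by finding the entire high-power pre-log region. For $K\ge3$ the best symmetric pre-log is
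\begin{align}\label{eq:sym}
 \frac12+\frac{1}{K-1}.
\end{align}
The optimal method focuses interference on many points, a possibility raised in the conclusion of \cite{GK10}. The main work lies in showing that no other code does better.

Earlier outer bounds for multiuser fiber channels treat perturbative models and bound the rate of one user at a time \cite{AK15,RLBA,Ram26}. Local channel knowledge has been studied for wireless networks in \cite{AAS}. The arithmetic of the coefficients also matters for linear Gaussian networks, but in the opposite direction: generic gains are the best ones there \cite{Motahari}, and rational gains cause a loss \cite{EO}. A standard converse tool under channel uncertainty is the aligned images bound \cite{DJ}. It requires the coefficients at different times to have a joint density, so it does not apply to a time-invariant fiber. We use instead the entropy form, due to Green and Ruzsa \cite{GR}, of Dvir's finite field Kakeya theorem \cite{Dvir}.

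\section{Fiber Channel Model}
\label{sec:fiber}
Suppose that dispersion and four-wave mixing are neglected and that noise is added at the receivers only. The coupled non-linear Schr\"{o}dinger equations then have an explicit solution in which the Kerr effect changes phases but not powers \cite[Ch.~7]{Agrawal}, \cite{GK17}. If carrier $\ell$ is launched with instantaneous power $u$, it shifts the phase of carrier $k\ne\ell$ by
\begin{align}\label{eq:xpm}
 2u\int \gamma_k(z)\,G_\ell(z)\,dz
\end{align}
where $\gamma_k$ is the non-linear parameter, $G_\ell(z)$ is the power gain of carrier $\ell$ up to position $z$, and the integral is over the fiber that the two carriers share.

In an optically routed network, the integral in \eqref{eq:xpm} depends on routes, losses and amplifier gains. We therefore treat the XPM coefficients as free real parameters and prove statements that hold outside a set of Lebesgue measure zero. Such statements do not decide special families of coefficients. Examples are the rational ones, and those of a single lossless span, where \eqref{eq:xpm} does not depend on $\ell$.

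\section{Interference Network Model}
\label{sec:model}
We use the model of \cite{GK10}, scaled so that the noise variance is 1 and phases are measured in turns. Let $\mathrm{e}(x)=\exp(2\pi\sqrt{-1}\,x)$. At time $t=1,\ldots,n$, receiver $k$ observes
\begin{align}\label{eq:channel}
 Y_{k,t}=X_{k,t}\;\mathrm{e}\Big(\sum_{\ell=1}^K h_{k\ell}|X_{\ell,t}|^2\Big)+Z_{k,t}
\end{align}
where the $Z_{k,t}$ are independent, circularly-symmetric complex Gaussian. We write $X_k$ and $Y_k$ for the strings of length $n$. The power constraints are
\begin{align}\label{eq:power}
 \frac1n\sum_{t=1}^n\E\left[|X_{k,t}|^2\right]\le P,\quad k=1,\ldots,K.
\end{align}
The self-phase modulation coefficients $h_{kk}$ are arbitrary constants. The XPM coefficients form the array $\bH=(h_{k\ell})_{k\ne\ell}$ in $(0,\infty)^{K(K-1)}$. Its column $\bh_\ell=(h_{k\ell})_{k\ne\ell}$ describes the links that leave transmitter $\ell$.

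\begin{definition}
A \textit{scheme} specifies, for each $P$, $n$ and $\bH$, independent inputs $X_1,\ldots,X_K$ that satisfy \eqref{eq:power} and whose laws are measurable in $\bH$. The scheme is \textit{local} if the law of each $X_\ell$ depends on $\bH$ only through $\bh_\ell$. The \textit{pre-log} of user $k$ is
\begin{align}
 r_k(\bH)=\liminf_{P\to\infty}\;\liminf_{n\to\infty}\;\frac{I(X_k;Y_k)}{n\log P}.
\end{align}
The scheme \textit{achieves} $(r_1,\ldots,r_K)$ if $r_k(\bH)\ge r_k$ for all $k$ and almost all $\bH$.
\end{definition}

Information quantities are always computed for fixed $\bH$, in nats. By Fano's inequality, an outer bound for schemes applies to all reliable codes, even if the receivers know $\bH$ and every codebook. Our inner bounds use inputs that are independent and identically distributed (i.i.d.) over time.

Let $\cR_K$ be the set of tuples in $[0,1]^K$ that satisfy
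\begin{align}\label{eq:region}
 r_i+r_j+2\sum_{k\in J}r_k\le |J|+3
\end{align}
for all $i\ne j$ and all $J\subseteq\{1,\ldots,K\}\setminus\{i,j\}$.

\begin{theorem}\label{thm:local}
Let $K\ge2$. Every tuple in $\cR_K$ is achieved by a local scheme. Conversely, the pre-logs of any local scheme lie in $\cR_K$ for almost all $\bH$.
\end{theorem}

For $K\ge3$, averaging the bounds \eqref{eq:region} with $|J|=K-2$ gives
\begin{align}
 \sum_{k=1}^K r_k\le \frac K2+\frac{K}{K-1}.
\end{align}
The symmetric tuple \eqref{eq:sym} lies in $\cR_K$ and meets this bound.

\begin{example}
The best symmetric pre-logs for $K=3,4,5,101$ are $1$, $5/6$, $3/4$ and $0.51$, respectively. Two users can have the pre-log 1 while all others keep $1/2$. If three users have the pre-log 1, then all others have the pre-log 0.
\end{example}

The next result identifies when locality costs something.

\begin{theorem}\label{thm:global}
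For any scheme, local or not, the bounds \eqref{eq:region} with $|J|\le2$ hold for almost all $\bH$. In particular, for $K\le4$ the pre-logs lie in $\cR_K$ for almost all $\bH$. For $K\ge5$ there is a non-local scheme that achieves
\begin{align}\label{eq:point}
 \left(\tfrac56,\tfrac56,\tfrac56,\tfrac56,\tfrac14,0,\ldots,0\right)\notin\cR_K.
\end{align}
\end{theorem}

We write $\T=\mathbb{R}/\Z$ for the set of phases, $\T_q$ for its subgroup with $q$ points, $\|x\|$ for the distance from $x$ to $\Z$, and $x^+=\max(x,0)$. A \textit{box} is a product of compact subintervals of $(0,\infty)$ of positive length. Constants in $O(\cdot)$ may depend on $K$ and on the box under consideration, but not on $n$, $P$ or the inputs.

\section{Focusing on Multiple Points}
\label{sec:inner}
In this section, $Q$ is the largest power of two with $Q^2\le P$. The idea is as follows. A ring power of order $Q^2$ affects the other receivers down to a resolution of $1/Q$, so there are about $Q^3$ powers to choose from. The intended receiver can distinguish only about $Q$ of them. The remaining factor of $Q^2$ can be spent on focusing.

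Assign to receiver $k$ a non-empty set of \textit{focal points} $B_k\subseteq\T_{q_k}$, where $q_k\le Q$. We call a set of ring powers $\cU\subset(Q^2/2,Q^2)$ \textit{focused} for transmitter $\ell$ if its points are more than $Q$ apart and there are offsets $\phi_k\in\T$ such that
\begin{align}\label{eq:focus}
 \min_{x\in B_k}\|h_{k\ell}u-\phi_k-x\|<\frac1{2Q}\quad\text{for all }k\ne\ell
\end{align}
and all $u\in\cU$. Transmitter $\ell$ picks a largest focused set $\cU_\ell$.\footnote{The defining conditions are open. We may thus take the first largest set in a fixed enumeration of the finite sets of rationals, and this choice is measurable.} It sends i.i.d.\ symbols whose power is uniform on $\cU_\ell$ and whose phase is independent and uniform. This scheme is local if the $B_k$ do not depend on $\bH$.

\subsection{Information Rate}
\begin{lemma}\label{lem:rate}
Let $B_k'$ be the set of sums of $K-1$ elements of $B_k$. The information rate of user $k$ is at least
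\begin{align}
 \log|\cU_k|+\log Q-\log|B_k'|-O(1).
\end{align}
\end{lemma}
\begin{pf}
Consider one symbol. By \eqref{eq:focus}, the XPM phase at receiver $k$ is within $K/Q$ of a random point $\hat S$ in a fixed translate of $B'_k$. Put $X'=X_k\,\mathrm{e}(h_{kk}|X_k|^2)$ and $Y'=Y_k\,\mathrm{e}(-\hat S)$, so that $\E|Y'-X'|^2=O(1)$. Let $\lfloor X'\rfloor$ be obtained by rounding down the real and imaginary parts. The difference $\lfloor X'\rfloor-\lfloor Y'\rfloor$ has a bounded second moment, and hence bounded entropy. Therefore
\begin{align*}
 I(X_k;Y_k)&\ge I(X_k;Y_k,\hat S)-H(\hat S)\\
 &\ge H(\lfloor X'\rfloor)-O(1)-\log|B_k'|.
\end{align*}
The ring radii exceed $Q/2$ and are at least $1/2$ apart. Each unit square thus has probability $O(1/(Q|\cU_k|))$ under $X'$, and the claim follows.
\end{pf}

\subsection{Number of Rings}
We count rings by combining the usual averaging bound for Bohr sets \cite[Sec.~4.4]{TaoVu} with a bound on clustering.

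\begin{lemma}\label{lem:count}
For each $Q$, suppose that $q_k$ and $B_k$ do not depend on $\bh_\ell$ and that $|B_k-B_k|=O(|B_k|)$. Let
\begin{align}
 \beta=\prod_{k\ne\ell}\frac{|B_k|}{Q},\qquad \beta'=\prod_{k\ne\ell}\frac{q_k}{Q}.
\end{align}
For almost all $\bh_\ell$ and all sufficiently large $Q$, we have
\begin{align}\label{eq:count}
 |\cU_\ell|\ge\frac{Q^2\beta}{(\log Q)^2\,(Q^{-1}+\beta'+Q\beta)}.
\end{align}
\end{lemma}
\begin{pf}
Let $\Omega$ be the set of $u\in(Q^2/2,Q^2)$ that satisfy \eqref{eq:focus}. For independent uniform offsets its mean measure is $Q^2\beta/2$, so we can fix offsets with $|\Omega|\ge Q^2\beta/2$. Let $D$ be the set of $v\in[-Q,Q]$ such that $h_{k\ell}v$ is within $1/Q$ of $B_k-B_k$ modulo 1 for all $k\ne\ell$. A maximal subset $\cU$ of $\Omega$ with spacing more than $Q$ is focused and satisfies $\Omega\subseteq\cU+D$. Hence $|\cU_\ell|\ge|\Omega|/|D|$.

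Now draw $\bh_\ell$ uniformly from $[1/C,C]^{K-1}$ for a constant $C>1$. For fixed $v$, the $K-1$ conditions that define $D$ are independent.
\begin{itemize}
\item If $|v|\ge1$, then $h_{k\ell}v$ modulo 1 has a bounded density. The $k$th condition has probability $O(|B_k|/Q)$.
\item If $C/Q<|v|<1$, then $h_{k\ell}v$ has density $O(1/|v|)$ and modulus in $(1/Q,C|v|]$. It must be within $1/Q$ of one of $O(q_k|v|)$ non-zero multiples of $1/q_k$. This has probability $O(q_k/Q)$.
\end{itemize}
The remaining $v$ have measure $O(1/Q)$, so that $\E|D|=O(Q^{-1}+\beta'+Q\beta)$. By Markov's inequality, \eqref{eq:count} fails with probability $O((\log Q)^{-2})$. This is summable over powers of two. The Borel--Cantelli lemma completes the proof, since $C$ is arbitrary.
\end{pf}

\subsection{Achieving the Region}
Choose $\alpha_k\in[0,1]$, $q_k=\lceil Q^{1-\alpha_k}\rceil$ and $B_k=\T_{q_k}$. Then $B_k'=B_k$, and Lemmas \ref{lem:rate} and \ref{lem:count} give, for almost all $\bH$,
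\begin{align}\label{eq:inner}
 2r_\ell(\bH)-1\ge\alpha_\ell+\min\Big(0,\;2-\sum_{k\ne\ell}\alpha_k\Big).
\end{align}

Consider a tuple in $\cR_K$. Put $g_k=2r_k-1$ and $\Gamma=\sum_kg_k^+-2$. In these terms, \eqref{eq:region} reads
\begin{align}\label{eq:region-g}
 g_i+g_j+2\sum_{k\in J}g_k\le4.
\end{align}
Taking $J=\{k\ne i,j: g_k>0\}$, we obtain
\begin{align}\label{eq:pair}
 2\Gamma\le|g_i|+|g_j|\quad\text{for all }i\ne j.
\end{align}
Let $i$ minimize $|g_i|$ and let $x=(\Gamma-|g_i|)^+$. We choose $\alpha_i=g_i^++x$, and $\alpha_k=g_k^+$ for $k\ne i$. These numbers lie in $[0,1]$ because \eqref{eq:pair} gives $\Gamma\le1$. We have $\alpha_\ell\ge g_\ell$, and
\begin{align*}
 \alpha_\ell+2-\sum_{k\ne\ell}\alpha_k-g_\ell
 =\begin{cases}|g_i|+x-\Gamma,&\ell=i\\ |g_\ell|-x-\Gamma,&\ell\ne i.\end{cases}
\end{align*}
The first case is non-negative by the choice of $x$. The second is non-negative by \eqref{eq:pair} if $x>0$, and by $|g_\ell|\ge|g_i|\ge\Gamma$ if $x=0$. The right-hand side of \eqref{eq:inner} is thus at least $g_\ell$. This proves the first part of Theorem~\ref{thm:local}.

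\section{Outer Bound}
\label{sec:outer}
In this section and in the Appendix, we set $Q=\lceil\sqrt{P\log P}\,\rceil$. We write $x\lesssim y$ if $x\le y+O(n(\log Q)^{7/8})$. Strings of length $n$ are rows, and rounding acts on each entry.

For an array $V$ of phases, or of reals taken modulo 1, define
\begin{align}
 [V]=\lfloor QV\rfloor \bmod Q,\qquad H_Q(V)=H([V]).
\end{align}
We use two facts about arrays with $O(n)$ entries. Both hold because the quantized arrays being compared determine each other up to $O(1)$ choices per entry.
\begin{itemize}
\item[(F1)] $H_Q(V)$ changes by $O(n)$ if each entry moves by $O(1/Q)$, or if $Q$ is replaced by an integer in $[Q,8Q]$.
\item[(F2)] Suppose $V'$ is a function of a random variable $M$ that is independent of $V$. Then $H([V+V']\,|\,M)=H_Q(V)+O(n)$. In particular, $H_Q(V+V')\ge H_Q(V)-O(n)$.
\end{itemize}

\subsection{Amplitude and Phase Contributions}
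Let $U_{k,t}=|X_{k,t}|^2$ if this is less than $Q^2$, and let $U_{k,t}=0$ otherwise. Define the quantized amplitudes and the interference phases as
\begin{align}
 A_k=\big\lfloor\sqrt{U_k}\big\rfloor,\qquad S_k=\sum_{\ell\ne k}h_{k\ell}U_\ell.
\end{align}
Note that $H(A_k)\le n\log Q$. We prove the following two lemmas in the Appendix.

\begin{lemma}\label{lem:reduce}
For independent inputs that satisfy \eqref{eq:power}, we have
\begin{align*}
 I(X_k;Y_k)\le H(A_k)+n\log Q-H_Q(S_k)+O(n).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:amp}
Let $U$ be a random string in $[0,Q^2)^n$. There is an $\omega\in[1,2]$ with $H_Q(\omega U)\gtrsim H(\lfloor\sqrt U\rfloor)$.
\end{lemma}

Lemma~\ref{lem:amp} lets us replace the amplitude, which is a non-linear function of the power, by one linear function modulo 1 that is the same at all times.

\subsection{Generic Directions}
We need the following result \cite[Thm.~1.3]{GR}. There is an absolute constant $C$ such that, for any prime $p$ and any jointly distributed $X,Y$ in $\F_p^\nu$, we have
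\begin{align}\label{eq:GR}
 H(X-Y)\le\kappa\max_{c\in(\F_p\cup\{\infty\})\setminus\{-1\}}H(X+cY)
\end{align}
where $\kappa=1+C/\log p$ and $X+\infty Y$ means $Y$.

We first turn the maximum into an average. Replacing $X$ by $X+Y$ in \eqref{eq:GR} and rescaling the linear forms gives $H(X)\le\kappa\max_{s\in\F_p}H(Y+sX)$. Take independent copies $(X_u,Y_u)$, $u\in\F_p$, and apply this bound to $(X_u)_u$ and $(Y_u+uX_u)_u$. We obtain
\begin{align*}
 pH(X)\le\kappa\Big(H(Y)+\sum_{c\in\F_p\setminus\{0\}}H(X+cY)\Big).
\end{align*}
All entropies are at most $\nu\log p$, and therefore
\begin{align}\label{eq:GRavg}
 H(X)\le\frac1p\sum_{c\in\F_p}H(X+cY)+O(\nu).
\end{align}

From now on, $W$ is uniform on $\{0,\ldots,Q^2-1\}^n$. For a column $\theta\in\T^m$, the array $\theta W\in\T^{m\times n}$ has entries $\theta_kW_t$. The next lemma says that a random direction $\theta$ is nearly as good as the best one, uniformly in $n$.

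\begin{lemma}\label{lem:generic}
Let $m\le K$, let $T\in\T^{m\times n}$ be a random array independent of $W$, and define $f(\theta)=H_Q(T+\theta W)$. If $\Theta\in\T^m$ has a density that is $O(1)$, then
\begin{align}
 \E[f(\Theta)]\ge\sup_\theta f(\theta)-O(n).
\end{align}
\end{lemma}
\begin{pf}
Let $p\in(Q,8Q]$ be prime and let $\delta_k$ be the $k$th unit column. Put $X=\lfloor p(T+\theta W)\rfloor$ and $Y=\delta_kW$, both modulo $p$. Replacing $\theta$ by $\theta+c\delta_k/p$ replaces $X$ by exactly $X+cY$. By \eqref{eq:GRavg} and (F1), every $\theta$ satisfies
\begin{align}\label{eq:submean}
 f(\theta)\le\frac1p\sum_{c=0}^{p-1}f(\theta+c\delta_k/p)+O(n).
\end{align}
Bertrand's postulate provides three distinct primes in $(Q,8Q]$. Let $R\ge Q^3$ be their product. Apply \eqref{eq:submean} successively for each of these primes and each $k$. By the Chinese remainder theorem, $f(\theta)$ is at most $O(n)$ plus the average of $f$ over the grid $\theta+\T_R^m$.

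Moving a point of $\T^m$ by at most $1/R$ per coordinate moves its product with $W$ by at most $1/Q$ per entry. By (F1), the grid average is thus $\int f+O(n)$. Hence the non-negative function $\sup f-f$ has integral $O(n)$. The same is true of its integral against a bounded density.
\end{pf}

\subsection{Adding One User at a Time}
Let $\bH$ be uniform on a box, and let $\E_\bH$ be the corresponding average.

\begin{lemma}\label{lem:chain}
Take any $s\ge4$ distinct users in any order, and label them $1,\ldots,s$. If the scheme is local, or if $s=4$, then
\begin{align}\label{eq:chain}
 \sum_{\ell=4}^{s}\E_\bH H(A_\ell)\lesssim\sum_{k=1}^{s-1}\E_\bH H_Q(S_k).
\end{align}
\end{lemma}

The proof adds one transmitter and one receiver per step. The string $W$ stands for the $Q^2$ choices that a transmitter can spend on focusing. Lemma~\ref{lem:generic} lets us point $W$ along the column of each new transmitter in turn, so we pay for its entropy only once.

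\begin{pf}
For $3\le j\le s$, let $T^{(j)}\in\T^{(j-1)\times n}$ have the rows
\begin{align}
 T^{(j)}_k=\sum_{\ell=\max(4,k+1)}^{j}h_{k\ell}U_\ell,\quad k=1,\ldots,j-1.
\end{align}
Take $W$ independent of the inputs, and define
\begin{align*}
 f_j(\theta)=H_Q(T^{(j)}+\theta W),\qquad \Psi_j=\int_{\T^{j-1}}f_j(\theta)\,d\theta.
\end{align*}
Lemma~\ref{lem:generic} gives $\Psi_j\gtrsim f_j(\theta)$ for every $\theta$.

We have $T^{(3)}=0$. For $\theta=(1/Q,1/Q^2)^{\mathsf T}$, the array $[\theta W]$ lists the two base-$Q$ digits of each $W_t$. Therefore
\begin{align}\label{eq:start}
 \Psi_3\gtrsim 2n\log Q.
\end{align}
At the other end, row $k$ of $T^{(s)}$ consists of some of the independent summands of $S_k$. By (F2) and subadditivity,
\begin{align}
 \Psi_s&\lesssim H(W)+H_Q(T^{(s)})\nonumber\\
 &\lesssim 2n\log Q+\sum_{k=1}^{s-1}H_Q(S_k).\label{eq:end}
\end{align}
It thus suffices to show, for $4\le j\le s$, that
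\begin{align}\label{eq:step}
 \E_\bH\Psi_j\gtrsim\E_\bH\Psi_{j-1}+\E_\bH H(A_j).
\end{align}
Fix $\bH$ for the first three steps below. Let $\bh=(h_{1j},\ldots,h_{j-1,j})^{\mathsf T}$, and let $T$ be $T^{(j-1)}$ with a zero row appended. Then $T^{(j)}=T+\bh U_j$, and $T$ is independent of $U_j$.

\textit{Step 1: Point $W$ along $\bh$.}
Choose $\omega$ for $U_j$ by Lemma~\ref{lem:amp}. Let $V$ be $U_j+W/\omega$ rounded down to multiples of $1/Q$. By (F1), we have
\begin{align}\label{eq:s1}
 \Psi_j\gtrsim f_j(\bh/\omega)\gtrsim H_Q(T+\bh V).
\end{align}
The string $V$ determines $\lfloor Q\omega U_j\rfloor+QW$ up to $O(1)$ choices per entry. The latter string equals $[\omega U_j]$ modulo $Q$, and it has entropy $H(W)$ given $U_j$. Hence
\begin{align}\label{eq:HV}
 H(V)\gtrsim H_Q(\omega U_j)+H(W)\gtrsim H(A_j)+2n\log Q.
\end{align}

\textit{Step 2: Replace $V$ by a uniform string.}
Let $W'$ be a copy of $W$ and let $F$ be uniform on $[0,1)^n$, independent of each other and of everything else. Put $L=(W'+F)/h_{j-1,j}$, and let $L'$ be $L$ rounded down to multiples of $1/Q$. We argue as in the Kaimanovich--Vershik inequality \cite{KV}:
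\begin{align}
 H_Q(T+\bh L)&\lesssim H_Q\big(T+\bh(V+L')\big)\nonumber\\
 &\lesssim H_Q(T+\bh V)+I\big(L';[T+\bh(V+L')]\big)\nonumber\\
 &\le H_Q(T+\bh V)+H(V+L')-H(V)\nonumber\\
 &\lesssim H_Q(T+\bh V)+n\log Q-H(A_j).\label{eq:s2}
\end{align}
The first two lines use (F1) and (F2). The third is data processing, since $T$, $V$ and $L'$ are independent. The fourth uses \eqref{eq:HV} and the fact that each entry of $V+L'$ takes $O(Q^3)$ values.

\textit{Step 3: Use the new receiver.}
The last row of $T+\bh L$ equals $F$ modulo 1. The other rows form the array $T^{(j-1)}+\Theta W'+\Theta F$, where
\begin{align}
 \Theta=(h_{1j},\ldots,h_{j-2,j})^{\mathsf T}/h_{j-1,j}.
\end{align}
Apply the chain rule with the last row first, and then condition on all of $F$. By (F2), we have
\begin{align}\label{eq:s3}
 H_Q(T+\bh L)\gtrsim n\log Q+f_{j-1}(\Theta).
\end{align}
Combining \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} gives
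\begin{align}\label{eq:s4}
 \Psi_j\gtrsim f_{j-1}(\Theta)+H(A_j).
\end{align}

\textit{Step 4: Average over column $j$.}
For a local scheme, the law of $T^{(j-1)}$ depends only on $\bh_4,\ldots,\bh_{j-1}$. The function $f_{j-1}$ therefore does not depend on $\bh_j$. This is the only use of locality, and it is not needed for $j=4$ because $T^{(3)}=0$. Given the other columns and $h_{j-1,j}$, the entries of $\Theta$ are independent and uniform on intervals whose lengths are bounded below. So $\Theta$ modulo 1 has a density that is $O(1)$. By Lemma~\ref{lem:generic}, the average of $f_{j-1}(\Theta)$ over $\bh_j$ is at least $\Psi_{j-1}-O(n)$. Averaging \eqref{eq:s4} now gives \eqref{eq:step}.
\end{pf}

\subsection{The Pre-Log Bounds}
Define the normalized averages
\begin{align*}
 a_k=\frac{\E_\bH H(A_k)}{n\log Q},\qquad \sigma_k=\frac{\E_\bH H_Q(S_k)}{n\log Q}
\end{align*}
and $\rho_k=\E_\bH I(X_k;Y_k)/(n\log P)$. Lemma~\ref{lem:reduce} gives
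\begin{align}\label{eq:rho}
 2\rho_k-1\le a_k-\sigma_k+o(1)
\end{align}
where $o(1)$ tends to zero as $P\to\infty$, uniformly in $n$. The same lemma gives $r_k(\bH)\le1$, which implies \eqref{eq:region} for $|J|\le1$.

Suppose that $|J|\ge2$. Apply Lemma~\ref{lem:chain} with the following order: two members $u,v$ of $J$, then $i$, then the rest of $J$, and finally $j$. Adding $a_u+a_v\le2$ to the result gives
\begin{align}
 a_j-\sigma_i+\sum_{k\in J}(a_k-\sigma_k)\le2+o(1).
\end{align}
Add the same bound with $i$ and $j$ exchanged, and use \eqref{eq:rho}. We obtain
\begin{align}
 \rho_i+\rho_j+2\sum_{k\in J}\rho_k\le|J|+3+o(1).
\end{align}

Let $\bar r_k(\bH)\ge r_k(\bH)$ be the pre-log computed along integer $P$, which is measurable in $\bH$. Apply Fatou's lemma, first in $n$ and then in $P$. It shows that $\bar r_i+\bar r_j+2\sum_{k\in J}\bar r_k$ has average at most $|J|+3$ on every box. By the Lebesgue differentiation theorem, \eqref{eq:region} holds for almost all $\bH$. This completes the proof of Theorem~\ref{thm:local}. The case $|J|=2$ has $s=4$, so the outer bound in Theorem~\ref{thm:global} follows as well.

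\section{Global Channel Knowledge}
\label{sec:global}
It remains to achieve \eqref{eq:point}. This tuple violates \eqref{eq:region} for $i=1$, $j=5$ and $J=\{2,3,4\}$, because $7\cdot\frac56+\frac14>6$. Users $6,\ldots,K$ stay silent, so we may take $K=5$. We use the method and notation of Section~\ref{sec:inner}, with focal points that are adapted to column 5.

Let $\bh_5$ lie in a box. By the pigeonhole principle, there is a non-zero $c\in\Z^4$ with
\begin{align}\label{eq:dirichlet}
 \max_k|c_k|\le Q^{5/6},\qquad \sum_{k=1}^4c_kh_{k5}=O(Q^{-5/2}).
\end{align}
For a fixed $c\ne0$, the second condition holds on a set of $\bh_5$ of measure $O(Q^{-5/2}/\max_k|c_k|)$. Summing over the admissible $c$ that have a zero entry gives $O(Q^{-5/6})$. By the Borel--Cantelli lemma, all four $c_k$ are non-zero for almost all $\bh_5$ and all large $Q$.

Fix five primes in $(Q^{1/2},32Q^{1/2}]$. Each $c_k$ is divisible by at most one of them, so one of them, say $q$, divides no $c_k$. We choose $B_5=\T_Q$ and
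\begin{align}
 B_k=\{x\in\T_q:\|c_kx\|\le Q^{-1/6}\},\quad k=1,\ldots,4.
\end{align}
Multiplication by $c_k$ permutes $\T_q$. For $k\le4$, the sets $B_k$, $B_k-B_k$ and $B_k'$ thus have sizes of order $Q^{1/3}$.

\subsubsection{Users 1 to 4}
For $\ell\le4$ the focal points do not depend on $\bh_\ell$. Lemma~\ref{lem:count} applies with $\beta$ of order $Q^{-2}$ and $\beta'$ of order $Q^{-3/2}$, and it gives $|\cU_\ell|\ge Q^{1-o(1)}$. By Lemma~\ref{lem:rate}, we have $2r_\ell(\bH)\ge1+1-1/3$ for almost all $\bH$.

\subsubsection{User 5}
First apply Lemma~\ref{lem:count} with $\T_q$ in place of $B_1,\ldots,B_4$, separately for each of the five primes. For almost all $\bh_5$ this gives $Q^{1-o(1)}$ powers $u$, more than $Q$ apart, such that
\begin{align*}
 h_{k5}u=\phi_k+x_k(u)+O(1/Q) \pmod 1
\end{align*}
with $x_k(u)\in\T_q$. Multiply by $c_k$ and sum over $k$. By \eqref{eq:dirichlet} and $u<Q^2$, the phase $\sum_kc_kx_k(u)$ is within $O(Q^{-1/6})$ of a constant.

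Divide $\T$ into $\lceil Q^{1/6}\rceil$ equal arcs, and classify each $u$ by the four arcs that contain the $c_kx_k(u)$. Three of the arcs determine the fourth up to $O(1)$ choices, so there are $O(Q^{1/2})$ classes. Within a class we have $x_k(u)-x_k(u')\in B_k$, which means that the class is focused. Hence $|\cU_5|\ge Q^{1/2-o(1)}$, and Lemma~\ref{lem:rate} gives $r_5(\bH)\ge1/4$. This completes the proof of Theorem~\ref{thm:global}.

\section{Conclusion}
\label{sec:conclusion}
We found the high-power pre-log region of the memoryless XPM network with local channel knowledge, for almost all coefficients and any number of users. Multi-ring modulation with several focal points is optimal. The doubling of the pre-log that is possible for rational coefficients shrinks to a gain of $1/(K-1)$ per user for generic ones when $K\ge3$. For global knowledge and $K\ge5$ we showed that the region is strictly larger, but we did not determine it; averaging the bounds of Theorem~\ref{thm:global} limits the sum pre-log to $5K/6$. We also did not treat dispersion, or the limit of vanishing noise at fixed power.

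\appendix
\section*{Removing the Noise}
We prove Lemma~\ref{lem:reduce}. Let $A'$ and $S'$ be defined like $A_k$ and $S_k$, but with $|X_{\ell,t}|^2$ in place of $U_{\ell,t}$. The noiseless output is $|X_k|\,\mathrm{e}(\Phi+S')$, where $\Phi$ is a function of $X_k$ and $S'$ is independent of $X_k$. Let $M=(A',[\Phi+S'])$. We have
\begin{align*}
 I(X_k;Y_k)\le I(X_k;M)+I(X_k;Y_k|M).
\end{align*}
By (F2), the first term is at most
\begin{align*}
 H(A')+n\log Q-H_Q(S')+O(n).
\end{align*}
The second term is at most $h(Y_k|M)-h(Z_k)$, where $h(\cdot)$ is differential entropy. The variable $M$ determines the noiseless output at time $t$ to within $1+2\pi|X_{k,t}|/Q$. By \eqref{eq:power}, it thus predicts $Y_k$ with a mean squared error of $O(1)$ per symbol. The Gaussian maximum entropy bound shows that the second term is $O(n)$.

Next, by Markov's inequality each user has on average at most $n/\log P$ symbols with $|X_{\ell,t}|\ge Q$. Describing their positions costs $O(n)$ nats. The strings $[S_k]$ and $[S']$ agree elsewhere, and describing $[S_k]$ at these positions costs at most $Kn\log Q/\log P=O(n)$ nats. So $H_Q(S_k)\le H_Q(S')+O(n)$. Finally, an integer $a\ge0$ has a prefix-free description of length $\log Q+O(1+a/Q)$, and $\sum_t\E|X_{k,t}|\le nQ$. The same reasoning therefore gives $H(A')\le H(A_k)+O(n)$, and the lemma follows.

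\section*{From Amplitude to Phase}
We prove Lemma~\ref{lem:amp} by trading digits of $\omega U$ for digits of $U$. The basic step is the familiar observation from the Kakeya problem that two projections determine a third. Its iteration is in the spirit of Bourgain's induction for Besicovitch sets of planes \cite{Bourgain}.

Let $d=\lceil\sqrt{\log Q}\,\rceil$ and $b=Q^{1/d}$. Let $\lambda_t\in\{0,\ldots,d\}$ be the least non-negative integer with $U_t<b^{2\lambda_t}$. For integers $i,j\ge0$, put $\eta_{t,j}=b^{(\lambda_t-j)^+}/Q\le1$ and define
\begin{align*}
 D_i&=\big(\lambda_t,\lfloor U_t/b^{\lambda_t+i}\rfloor\big)_{t=1}^n\\
 C_j(\omega)&=\big(\lfloor(\omega U_t\bmod1)/\eta_{t,j}\rfloor\big)_{t=1}^n\\
 G_\omega(i,j)&=H(D_i,C_j(\omega)).
\end{align*}
We have $0\le G_\omega(i,j)=O(n\log Q)$. Let $G(i,j)$ be the average of $G_\omega(i,j)$ over $\omega\in[1,2]$.

\textit{A recursion.}
Let $1\le j\le i$ and $\tau=b^{1-i-j}/Q$. Given $D_i$, the number $\tau U_t$ lies in a known interval of length
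\begin{align*}
 \tau b^{\lambda_t+i}=b^{\lambda_t-j+1}/Q\le\eta_{t,j-1}\le1.
\end{align*}
Consider the pairs $(D_i,C_j(\omega))$ and $(D_i,C_j(\omega+\tau))$. We have two statements, each valid up to $O(1)$ choices per entry.
\begin{itemize}
\item Each pair determines $(D_i,C_{j-1}(\omega))$, by the display above and $\eta_{t,j}\le\eta_{t,j-1}$.
\item The pairs together determine $(D_{i-1},C_j(\omega))$. Indeed, they determine $\tau U_t$ modulo 1 to within $2\eta_{t,j}$. If $\lambda_t\ge i$, then $\eta_{t,j}=\tau b^{\lambda_t+i-1}$, which is the required resolution. If $\lambda_t<i$, then entry $t$ of $D_{i-1}$ is $(\lambda_t,0)$.
\end{itemize}
Submodularity of entropy now gives
\begin{align*}
 &G_\omega(i,j)+G_{\omega+\tau}(i,j)\\
 &\qquad\ge G_\omega(i,j-1)+G_\omega(i-1,j)-O(n).
\end{align*}
Since $\tau\le1/Q$, shifting the range of $\omega$ by $\tau$ changes an average by $O(n)$. Hence, for $1\le j\le i$,
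\begin{align}\label{eq:walk}
 G(i,j)\ge\tfrac12G(i,j-1)+\tfrac12G(i-1,j)-O(n).
\end{align}

\textit{A random walk.}
Let $\Delta=\lceil d^{3/4}\rceil$. Start at $(i,j)=(d+\Delta,d)$, and at each step lower one coordinate by 1, chosen by a fair coin. Stop when $j=0$ or $i<j$. There are at most $3d$ steps. By \eqref{eq:walk}, the final point $(i^*,j^*)$ satisfies
\begin{align}\label{eq:stop}
 G(d+\Delta,d)\ge\E\,G(i^*,j^*)-O(nd).
\end{align}
The difference $i-j$ is a simple random walk that starts at $\Delta$. By Kolmogorov's inequality, it stays in $(0,2\Delta)$ with probability at least $1-3d^{-1/2}$. In that event $j^*=0$ and $i^*<2\Delta$.

If $\lambda_t\ge1$, then $U_t\ge b^{2\lambda_t-2}$, so $D_i$ confines $\sqrt{U_t}$ to an interval of length at most $b^{i+1}$. If $\lambda_t=0$, then $\lfloor\sqrt{U_t}\rfloor=0$. For $i<2\Delta$ we therefore have
\begin{align*}
 G(i,0)\ge H(D_i)\ge H(\lfloor\sqrt U\rfloor)-O(n\Delta\log b).
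\end{align*}
At the starting point, $D_{d+\Delta}$ records only the $\lambda_t$, and $C_d(\omega)=[\omega U]$. Thus
\begin{align*}
 G(d+\Delta,d)\le n\log(d+1)+\int_1^2H_Q(\omega U)\,d\omega.
\end{align*}
Inserting these bounds into \eqref{eq:stop} gives
\begin{align*}
 \int_1^2H_Q(\omega U)\,d\omega\ge H(\lfloor\sqrt U\rfloor)-O\big(nd+nd^{-1/4}\log Q\big).
\end{align*}
The error is $O(n(\log Q)^{7/8})$, and some $\omega\in[1,2]$ attains at least the average. This proves the lemma.

\begin{thebibliography}{99}

\bibitem{JLT2010}
R.-J. Essiambre, G. Kramer, P. J. Winzer, G. J. Foschini, and B. Goebel, ``Capacity limits of optical fiber networks,'' \emph{J. Lightwave Technol.}, vol. 28, no. 4, pp. 662--701, 2010.

\bibitem{GK10}
H. Ghozlan and G. Kramer, ``Interference focusing for mitigating cross-phase modulation in a simplified optical fiber model,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2010. arXiv:1003.2226.

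\bibitem{GK17}
H. Ghozlan and G. Kramer, ``Models and information rates for multiuser optical fiber channels with nonlinearity and dispersion,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017. arXiv:1503.03124.

\bibitem{AK15}
E. Agrell and M. Karlsson, ``Influence of behavioral models on multiuser channel capacity,'' arXiv:1501.00950, 2015.

\bibitem{RLBA}
V. Ramachandran, G. Liga, A. Barreiro, and A. Alvarado, ``Capacity region bounds for the $K$ user dispersive nonlinear optical WDM channel with peak power constraints,'' arXiv:2110.09405, 2021.

\bibitem{Ram26}
V. Ramachandran, ``Capacity bounds for optical interference channels subject to average power constraints,'' arXiv:2610.19715, 2026.

\bibitem{AAS}
V. Aggarwal, A. S. Avestimehr, and A. Sabharwal, ``On achieving local view capacity via maximal independent graph scheduling,'' arXiv:1004.5588, 2010.

\bibitem{Motahari}
A. S. Motahari, S. O. Gharan, M.-A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' arXiv:0908.2282, 2009.

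\bibitem{EO}
R. H. Etkin and E. Ordentlich, ``The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 11, pp. 4932--4946, 2009.

\bibitem{DJ}
A. G. Davoodi and S. A. Jafar, ``Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT,'' arXiv:1403.1541, 2014.

\bibitem{GR}
B. Green and I. Z. Ruzsa, ``On the arithmetic Kakeya conjecture of Katz and Tao,'' \emph{Period. Math. Hungar.}, vol. 78, 2019. Theorem numbering as in arXiv:1712.02108.

\bibitem{Dvir}
Z. Dvir, ``On the size of Kakeya sets in finite fields,'' \emph{J. Amer. Math. Soc.}, vol. 22, pp. 1093--1097, 2009.

\bibitem{Agrawal}
G. P. Agrawal, \emph{Nonlinear Fiber Optics}, 3rd ed. Academic Press, 2001.

\bibitem{TaoVu}
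T. Tao and V. H. Vu, \emph{Additive Combinatorics}. Cambridge Univ. Press, 2006.

\bibitem{KV}
V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol. 11, pp. 457--490, 1983.

\bibitem{Bourgain}
J. Bourgain, ``Besicovitch type maximal operators and applications to Fourier analysis,'' \emph{Geom. Funct. Anal.}, vol. 1, pp. 147--187, 1991.

\end{thebibliography}

\end{document}
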